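# The Adaptive τ-Lasso: A Short Proof of the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive τ-Lasso of Mozafari-Majd and Koivunen estimates a sparse regression vector by minimizing a squared robust scale of the residuals plus a weighted $\ell_1$-penalty. Their main result is its oracle property for a fixed number of predictors. We give a short, self-contained proof based on two facts about the unpenalized criterion: a global lower bound, which follows from monotonicity in the scale, and a linear expansion of the gradient. The first yields strong consistency. Substituting the second into the stationarity condition yields root-$n$ consistency, support recovery and asymptotic normality. The same argument handles the pilot estimator. Apart from the classical limit theorems, the only probabilistic result quoted is the Glivenko–Cantelli theorem for half-spaces. The errors need no moments. The proof also covers every weight exponent $\gamma>0$, whereas the original rate conditions force $\gamma>1$.

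## I. Introduction

Sparse regression seeks both to identify the relevant predictors and to estimate their coefficients. The Lasso [2] addresses the two tasks with one $\ell_1$-penalty, and the adaptive Lasso [3] weights that penalty using a pilot estimate. With suitable tuning, the adaptive Lasso has the oracle property of Fan and Li [4]. It finds the true support with probability tending to one, and its limit law on that support is the one available to a statistician who knows the support.

Least squares is unreliable when the data contain outliers or high-leverage points. The τ-estimators of Yohai and Zamar [5] minimize a robust and efficient residual scale instead. Adding an $\ell_1$-penalty gives the τ-Lasso [6], and adaptive weights give the adaptive τ-Lasso of Mozafari-Majd and Koivunen [1]. The analysis of these estimators faces two obstacles: the criterion is not convex, and it contains an implicitly defined scale that moves with the regression vector.

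The oracle property is established in [1, Theorems 3 and 4], after two consistency propositions and two rate theorems. The six proofs occupy equations (S11)–(S92) of that paper's supplement. They use separate expansions for the rate, the support and the limit law. They also import the consistency theory of τ-estimators and several lemmas about averages evaluated at a random scale.

This paper reproves all six statements without those imports. The simplifications are as follows.

- **Consistency comes from one lower bound.** The residual scale is asymptotically no smaller than the error scale, uniformly over all regression vectors, and the criterion is monotone in the scale. We therefore never need to confine the estimator to a compact set, or to study the unpenalized estimator first.
- **One expansion suffices for the rest.** We expand the gradient jointly in the coefficients and the scale, about their true values, and symmetry removes the scale term. The leading random term is an ordinary i.i.d. average, so no limit theorem for a score at a random scale is needed.
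- **Both estimators are treated together.** The penalty is allowed arbitrary random weights, which enter only through two numbers.

### A. Related work

The closest proofs are those for the adaptive MM-Lasso by Smucler and Yohai [7] and for adaptive PENSE by Kepplinger [8], on which [1] builds. We know of no other proof for the adaptive τ-Lasso. Our contribution is the shorter route. Its ingredients have the following sources.

- The monotonicity condition on the loss (Assumption 2) and the formula for the gradient of the τ-scale are due to Yohai and Zamar [5].
- The population inequality in Lemma 1 is a strict form of Anderson's inequality [9], familiar in robust regression [10], [11]. We derive it from Khinchine's representation of a unimodal density as a mixture of uniform densities.
- Davies [10] and Smucler [11] use laws of large numbers that are uniform over all regression vectors to study S- and MM-estimators.
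- Joint linearization in the coefficients and the scale, with decoupling under symmetry, is classical for unpenalized M-estimators. Fasano et al. [12] carry it out for S- and MM-estimators.
- The use of stationarity to obtain exact zeros follows [3], [4]. Summarizing the weights by two extreme values follows Wang, Li and Jiang [13].

### B. Organization

Sections II and III fix the notation and the model. Section IV defines the estimators, Section V states the results, and Section VI concludes. Complete proofs are in the Supplemental Material, which follows the references.

## II. Notation

The true coefficient vector is $\beta_0\in\mathbb R^p$, and $\mathcal A=\{j:\beta_{0,j}\ne0\}$ is its support. As in [1], both $\mathcal A$ and $\mathcal A^c$ are nonempty. A subscript $\mathcal A$ selects a subvector or a principal submatrix. The Euclidean and $\ell_1$-norms are $\|\cdot\|$ and $\|\cdot\|_1$. We also use the following symbols.

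| Symbol | Meaning |
|---|---|
| $(u,x)$ | a generic pair of error and predictor vector |
| $P_ng$, $\mathbb Eg$ | sample mean and expectation of $g(u,x)$ |
| $h$ | the displacement $\beta-\beta_0$ |
| $t$ | the standardized residual $(u-x^Th)/s$ at scale $s>0$ |
| $\sigma$ | the population M-scale of $u$, written $s(\beta_0)$ in [1] |
| $e$ | the standardized error $u/\sigma$ |
| $V$ | the matrix $\mathbb E[xx^T]$ |

For a positive random sequence $\omega_n$, the symbols $O_P(\omega_n)$ and $o_P(\omega_n)$ mean $\omega_nO_P(1)$ and $\omega_no_P(1)$.

## III. Data Model

The observations satisfy
$$
y_i=x_i^T\beta_0+u_i,\qquad i=1,\dots,n, \tag{1}
$$
where the pairs $(u_i,x_i)$ are i.i.d. copies of $(u,x)$, and $u$ is independent of $x$. Both $p$ and $\beta_0$ stay fixed as $n\to\infty$.

## IV. The Adaptive τ-Lasso

### A. Definition

Fix $\delta\in(0,1)$ and two loss functions $\rho_0,\rho_1$, with derivatives $\psi_0,\psi_1$. Our first two assumptions are those of [1].

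*Assumption 1:* For $k=0,1$, the function $\rho_k$ is even and continuously differentiable, with $\rho_k(0)=0$. For some $c_k>0$, it is strictly increasing on $[0,c_k]$ and equal to $1$ on $[c_k,\infty)$.

*Assumption 2:* $2\rho_1(v)-v\psi_1(v)\ge0$ for all real $v$.

Put
$$
m_n(h,s)=P_n\rho_0(t),\qquad q_n(h,s)=s^2P_n\rho_1(t).
$$
These functions are monotone in $s$, in opposite directions:
$$
\partial_sm_n=-s^{-1}P_n[t\psi_0(t)]\le0,\qquad
\partial_sq_n=sP_n[2\rho_1(t)-t\psi_1(t)]\ge0. \tag{2}
$$
The M-scale and the squared τ-scale of the residuals at $\beta=\beta_0+h$ are
$$
s_n(h)=\inf\{s>0:m_n(h,s)\le\delta\},\qquad T_n(h)=q_n(h,s_n(h)), \tag{3}
$$
with $T_n(h)=0$ if $s_n(h)=0$. Unless all residuals vanish, the continuous function $m_n(h,\cdot)$ is constant on an initial interval and then decreases strictly to zero. A positive $s_n(h)$ is therefore the unique root of $m_n(h,s)=\delta$.

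Given weights $\ell_{n,j}\in[0,\infty]$, which may depend on the data, let
$$
\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\Big\{T_n(\beta-\beta_0)+\sum_{j=1}^p\ell_{n,j}|\beta_j|\Big\}, \tag{4}
$$
where $\infty\cdot0=0$. As in [1], we consider global minimizers. Any measurable choice is allowed.

### B. Choice of weights

Let $\underline\lambda_n,\lambda_n\ge0$ be deterministic, and let $\gamma>0$.

- The τ-Lasso $\hat\beta_{\rm PT}$ uses $\ell_{n,j}=\underline\lambda_n$.
- The adaptive τ-Lasso $\hat\beta_{\rm AT}$ uses $\ell_{n,j}=\lambda_n/|\tilde\beta_j|^\gamma$, where $\tilde\beta$ is a pilot estimate. The weight is infinite when $\tilde\beta_j=0$.

Our conditions on the weights involve only
$$
a_n=\max_{j\in\mathcal A}\ell_{n,j},\qquad b_n=\min_{j\notin\mathcal A}\ell_{n,j}.
$$

## V. Consistency and Oracle Properties

*Assumption 3:*

1. The error $u$ has an even density $f$ that is nonincreasing on $(0,\infty)$ and strictly decreasing on some interval $(0,\eta)$.
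2. $\mathbb P(x^Th=0)<1$ for every $h\ne0$.
3. $\mathbb E\|x\|^2<\infty$.
4. The functions $\psi_0$ and $\psi_1$ are Lipschitz.

Conditions 2 and 3 together say that $V$ is finite and nonsingular.

*Remark 1:* The paper [1] defers its Assumption 3 to a supplement, and the version available to us does not reproduce its wording. We therefore compare with conditions B1–B4 of [7], on which the proofs in [1] build. These require twice continuously differentiable losses, a continuous density as in condition 1, a finite nonsingular $V$, and $\mathbb P(x^Th=0)<1-\delta$ for $h\neq0$. They imply our Assumption 3. In particular, condition 4 asks for less than continuous differentiability of $\psi_k$. The derivatives $\psi_k'$ are used in [1, (S37), (S39), (S84)] and appear in the statement of [1, Theorem 4].

Let $\sigma$ solve $\mathbb E\rho_0(u/\sigma)=\delta$, and define
$$
W=\frac{\mathbb E[2\rho_1(e)-e\psi_1(e)]}{\mathbb E[e\psi_0(e)]},\qquad
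\psi=W\psi_0+\psi_1,\qquad
\kappa=\mathbb E\psi'(e). \tag{5}
$$
Lemma 1 shows that $\sigma$ and $W$ are well defined and that $\kappa>0$. Since $\psi$ is odd and bounded, the central limit theorem gives
$$
Z_n:=\sigma\sqrt n\,P_n[\psi(e)x]\xrightarrow{d}\mathcal N\big(0,\ \sigma^2\,\mathbb E[\psi^2(e)]\,V\big). \tag{6}
$$

We first state the results for the general estimator (4).

***Proposition 1 (strong consistency):*** Let Assumptions 1 and 2 and conditions 1 and 2 of Assumption 3 hold. If $a_n\to0$ almost surely, then $\hat\beta\to\beta_0$ almost surely.

*Proof:* Section S.II.

***Theorem 1 (root-$n$ consistency):*** Let Assumptions 1–3 hold. If $a_n\to0$ almost surely and $a_n=O_P(n^{-1/2})$, then $\hat\beta-\beta_0=O_P(n^{-1/2})$.

***Theorem 2 (variable selection):*** If, in addition, $\sqrt n\,b_n\to\infty$ in probability, then $\mathbb P(\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0)\to1$.

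***Theorem 3 (asymptotic normality):*** If, in addition to the hypotheses of Theorem 2, $\sqrt n\,a_n\to0$ in probability, then
$$
\sqrt n\,(\hat\beta-\beta_0)_{\mathcal A}=(\kappa V_{\mathcal A})^{-1}Z_{n,\mathcal A}+o_P(1). \tag{7}
$$

*Proof of Theorems 1–3:* Section S.IV.

Specializing the weights gives the main result.

***Theorem 4 (oracle property of the adaptive τ-Lasso):*** Let Assumptions 1–3 hold, let $\gamma>0$, and take $\tilde\beta=\hat\beta_{\rm PT}$.

(a) If $\underline\lambda_n\to0$, then $\hat\beta_{\rm PT}\to\beta_0$ almost surely. If also $\lambda_n\to0$, then $\hat\beta_{\rm AT}\to\beta_0$ almost surely. This part does not need conditions 3 and 4 of Assumption 3.

(b) If $\underline\lambda_n=O(n^{-1/2})$, then $\hat\beta_{\rm PT}-\beta_0=O_P(n^{-1/2})$. If $\underline\lambda_n\to0$ and $\lambda_n=O(n^{-1/2})$, then $\hat\beta_{\rm AT}-\beta_0=O_P(n^{-1/2})$.

(c) If $\underline\lambda_n=O(n^{-1/2})$, $\lambda_n=O(n^{-1/2})$ and $\lambda_nn^{(\gamma+1)/2}\to\infty$, then
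$$
\mathbb P\big(\operatorname{sgn}\hat\beta_{\rm AT}=\operatorname{sgn}\beta_0\big)\to1.
$$

(d) If the hypotheses of (c) hold and $\sqrt n\,\lambda_n\to0$, then
$$
\sqrt n\,(\hat\beta_{\rm AT}-\beta_0)_{\mathcal A}\xrightarrow{d}
\mathcal N\Big(0,\ \sigma^2\frac{\mathbb E[\psi^2(u/\sigma)]}{(\mathbb E[\psi'(u/\sigma)])^2}\,V_{\mathcal A}^{-1}\Big).
$$

*Proof:* Section S.V.

*Remark 2:* Part (a) gives Propositions 1 and 2 of [1], part (b) its Theorems 1 and 2, and parts (c) and (d) its Theorems 3 and 4. Those last two theorems assume the stronger condition $\lambda_nn^{\gamma/2}\to\infty$, which is compatible with $\lambda_n=O(n^{-1/2})$ only for $\gamma>1$. Our condition is the one in [3] and [7], after rescaling the objective. It admits the common choice $\gamma=1$, for example with $\lambda_n=n^{-3/4}$.

*Remark 3:* The τ-estimator computed on the true support is the case of (4) with weights $0$ on $\mathcal A$ and $\infty$ on $\mathcal A^c$. It also satisfies (7). Under (d), it therefore differs from $\hat\beta_{\rm AT}$ by $o_P(n^{-1/2})$.

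## VI. Conclusion

The oracle property of the adaptive τ-Lasso follows from a lower bound on the τ-scale and a linearization of its gradient. Neither fact involves the penalty, which is why one argument serves the pilot, adaptive and oracle estimators. As in [1], the results concern global minimizers in fixed dimension. The breakdown point and influence function studied in [1] are separate questions that we have not revisited.

---

# Supplemental Material

Section S.I treats the population criterion. Sections S.II and S.III prove the lower bound and the gradient expansion, and Sections S.IV and S.V deduce the theorems.

We quote the Glivenko–Cantelli theorem for half-spaces [14], [15]. For an i.i.d. sample from any law $P$ on $\mathbb R^{p+1}$, with empirical measure $P_n$,
$$
D_n:=\sup_H|P_n(H)-P(H)|\to0\quad\text{almost surely},
$$
where $H$ ranges over all open half-spaces. We apply it to the law of $(u,x)$.

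Sections S.I and S.II use only Assumptions 1 and 2 and conditions 1 and 2 of Assumption 3, except where stated.

## S.I. The Population Criterion

Write $m(h,s)=\mathbb E\rho_0(t)$ and $q(h,s)=s^2\mathbb E\rho_1(t)$. Both are continuous, by bounded convergence.

***Lemma 1:***

(a) The function $m(0,\cdot)$ decreases strictly from $1$ to $0$, so $\sigma$ exists and is unique. Moreover, $\mathbb E[e\psi_0(e)]>0$.

(b) For all $h$ and $s$, $m(h,s)\ge m(0,s)$. For every $\varepsilon>0$, $\inf_{\|h\|\ge\varepsilon}q(h,\sigma)>q(0,\sigma)$.

(c) If $\psi_0$ and $\psi_1$ are Lipschitz, then $\kappa>0$.

*Proof:* By Assumption 1, $\psi_k$ is odd, nonnegative on $(0,\infty)$, and positive on open intervals arbitrarily close to $0$.

(a) Since $f>0$ on $(0,\eta)$, we have $-s\,\partial_sm(0,s)=\mathbb E[(u/s)\psi_0(u/s)]>0$. The limits as $s\to0$ and $s\to\infty$ follow by bounded convergence.

For (b) and (c), let $\nu$ be the Lebesgue–Stieltjes measure of $-f$ on $(0,\infty)$. Then $f(v)=\nu((|v|,\infty))$ for almost every $v$, and $\nu$ gives positive mass to every open subinterval of $(0,\eta)$. For any Lipschitz function $\varphi$, Fubini's theorem gives
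$$
\mathbb E\varphi'(u)=\int\!\!\int_{-r}^{r}\varphi'(v)\,dv\,\nu(dr)=\int[\varphi(r)-\varphi(-r)]\,\nu(dr). \tag{S1}
$$

(b) The function $g(z)=\mathbb E\rho_k((u-z)/s)$ is even. Differentiating under the expectation and applying (S1) to $\varphi(v)=\rho_k((v-z)/s)$, we get
$$
g'(z)=\int\Big[\rho_k\Big(\frac{r+z}{s}\Big)-\rho_k\Big(\frac{r-z}{s}\Big)\Big]\nu(dr).
$$
The integrand is nonnegative for $z>0$, and positive for $0<r<z<c_ks$. Thus $g$ is nondecreasing in $|z|$, and $g(z)>g(0)$ for $z\ne0$.

By independence, $\mathbb E\rho_k(t)=\mathbb Eg(x^Th)$. This function of $h$ is nondecreasing along rays from the origin, and it exceeds $g(0)$ for $h\ne0$ because $\mathbb P(x^Th\ne0)>0$. Its infimum over $\|h\|\ge\varepsilon$ is therefore attained on the sphere $\|h\|=\varepsilon$, and exceeds $g(0)$.

(c) Taking $\varphi(v)=\sigma\psi_k(v/\sigma)$ in (S1) gives $\mathbb E\psi_k'(e)=2\sigma\int\psi_k(r/\sigma)\,\nu(dr)>0$. Assumption 2 gives $W\ge0$, so $\kappa>0$. ∎

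## S.II. Proof of Proposition 1

***Lemma 2:*** With probability one, both of the following hold.

(a) $s_n(h_n)\to\sigma$ for every sequence $h_n\to0$.

(b) $\liminf_n\inf_{\|h\|\ge\varepsilon}[T_n(h)-T_n(0)]>0$ for every $\varepsilon>0$.

*Proof:* We have $\rho_k(t)=\int_0^{c_k}\mathbf 1\{|t|>v\}\psi_k(v)\,dv$, and $\psi_k$ is a probability density on $[0,c_k]$. The set $\{|t|>v\}$ is a disjoint union of two open half-spaces in $(u,x)$. Hence
$$
\sup_{h\in\mathbb R^p,\ s>0}|P_n\rho_k(t)-\mathbb E\rho_k(t)|\le2D_n. \tag{S2}
$$
Work on the event that $D_n\to0$, and fix $0<s<\sigma<s'$. By (S2) and Lemma 1, for all large $n$,
$$
\inf_h m_n(h,s)\ge m(0,s)-2D_n>\delta,\qquad\text{and so}\qquad\inf_hs_n(h)\ge s. \tag{S3}
$$
If $h_n\to0$, then $m_n(h_n,s')\to m(0,s')<\delta$, so eventually $s_n(h_n)\le s'$. This proves (a). Together with (S2), it also gives $T_n(0)\to q(0,\sigma)$.

For large $n$ and every $h$, we now have
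$$
T_n(h)\ \ge\ q_n(h,s)\ \ge\ \frac{s^2}{\sigma^2}\,q_n(h,\sigma)\ \ge\ \frac{s^2}{\sigma^2}\,q(h,\sigma)-2s^2D_n.
$$
The first inequality uses (S3) and (2), the second the monotonicity of $\rho_1$ on $[0,\infty)$, and the third (S2). Take the infimum over $\|h\|\ge\varepsilon$, let $n\to\infty$, and then let $s\uparrow\sigma$. Lemma 1(b) yields (b). ∎

*Proof of Proposition 1:* Put $\hat h=\hat\beta-\beta_0$. Comparing the objective in (4) at $\hat\beta$ and at $\beta_0$ gives
$$
T_n(\hat h)-T_n(0)\le a_n\|\beta_0\|_1\to0\quad\text{almost surely}.
$$
By Lemma 2(b), $\hat h\to0$ almost surely. ∎

*Remark S1:* These bounds also show that, almost surely, a minimizer exists for all large $n$. By (S3), $s_n(h)$ is positive for every $h$. It is then the point where $m_n(h,\cdot)$ strictly crosses $\delta$, so it is continuous in $h$. The objective is thus lower semicontinuous, and it is larger on $\|h\|\ge1$ than at $h=0$.

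## S.III. Expansion of the Gradient

***Lemma 3:*** Let Assumptions 1–3 hold. Let $h_n$ be random vectors with $h_n\to0$ almost surely, and put $\omega_n=n^{-1/2}+\|h_n\|$. Then, almost surely, $T_n$ is differentiable at $h_n$ for all large $n$. Moreover,
$$
\nabla T_n(h_n)=-n^{-1/2}Z_n+\kappa Vh_n+o_P(\omega_n). \tag{S4}
$$

The proof has three steps.

- *Step 1:* Linearize sample averages about $(h,s)=(0,\sigma)$.
- *Step 2:* Express $\nabla T_n$ through such averages.
- *Step 3:* Eliminate the scale by symmetry.

### A. Proof of step 1

Let $\varphi$ be Lipschitz and constant outside a bounded interval, and let $\xi$ be either $1$ or a coordinate of $x$. Write $\Delta=\|h\|+|s-\sigma|$. We claim that, almost surely, along every sequence $(h,s)\to(0,\sigma)$ indexed by $n$,
$$
P_n[\varphi(t)\xi]=P_n[\varphi(e)\xi]-\frac{\mathbb E\varphi'(e)}{\sigma}\,\mathbb E[\xi x^T]\,h-\frac{\mathbb E[e\varphi'(e)]}{\sigma}\,\mathbb E[\xi]\,(s-\sigma)+o(\Delta). \tag{S5}
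$$
To see this, consider the worst relative Taylor remainder for one observation,
$$
R_\varepsilon=|\xi|\sup_{0<\Delta\le\varepsilon}\frac1\Delta\Big|\varphi(t)-\varphi(e)+\frac{\varphi'(e)}{\sigma}\big(x^Th+e(s-\sigma)\big)\Big|,\qquad\varepsilon\le\sigma/2.
$$
Since $u$ has a density, $\varphi$ is almost surely differentiable at $e$. Hence $R_\varepsilon\to0$ almost surely as $\varepsilon\downarrow0$.

Both $\varphi'(v)$ and $v\varphi'(v)$ are bounded. Moving first $h$ to $0$ and then $s$ to $\sigma$ therefore gives $|\varphi(t)-\varphi(e)|\le C(1+\|x\|)\Delta$ for $s\ge\sigma/2$. It follows that $R_\varepsilon\le C'(1+\|x\|)^2$, where $C$ and $C'$ are constants. By dominated convergence, $\mathbb ER_\varepsilon\to0$.

The strong law, applied to $R_{1/l}$ for every integer $l\ge2/\sigma$, now shows that the averaged remainder is $o(\Delta)$. Applying it also to $\varphi'(e)\xi x$ and $e\varphi'(e)\xi$, whose means factor by independence, proves (S5). In particular, $P_n\varphi(t)\to\mathbb E\varphi(e)$.

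### B. Proof of step 2

From now on take $h=h_n$ and $s=s_n(h_n)$. By Lemma 2(a), $(h,s)\to(0,\sigma)$ almost surely. Step 1 then gives, almost surely,
$$
P_n[t\psi_0(t)]\to\mathbb E[e\psi_0(e)]>0,\qquad
W_n:=\frac{P_n[2\rho_1(t)-t\psi_1(t)]}{P_n[t\psi_0(t)]}\to W.
$$
Thus, for large $n$, we have $m_n(h,s)=\delta$ and $\partial_sm_n(h,s)<0$. The implicit function theorem gives a continuously differentiable root of $m_n=\delta$ near $h$, and this root is $s_n(\cdot)$ because $m_n$ is monotone in $s$. Its gradient at $h$ is $-P_n[\psi_0(t)x]/P_n[t\psi_0(t)]$. The chain rule and (2) yield
$$
\nabla T_n(h)=-s\big(W_nP_n[\psi_0(t)x]+P_n[\psi_1(t)x]\big). \tag{S6}
$$

### C. Proof of step 3

The law of $e$ is symmetric, so $\mathbb E\psi_k(e)=0$ and $\mathbb E[e\psi_k'(e)]=0$.

Apply (S5) with $\varphi=\rho_0$ and $\xi=1$. The left side equals $\delta=\mathbb E\rho_0(e)$, and the term in $h$ vanishes. Hence
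$$
\frac{\mathbb E[e\psi_0(e)]}{\sigma}\,(s-\sigma)=P_n\rho_0(e)-\delta+o(\Delta)=O_P(n^{-1/2})+o(\Delta).
$$
This gives $\Delta\le\|h\|+O_P(n^{-1/2})+o(\Delta)$, and so $\Delta=O_P(\omega_n)$.

Next apply (S5) with $\varphi=\psi_k$ and with $\xi$ running through the coordinates of $x$. This time the term in $s-\sigma$ vanishes:
$$
P_n[\psi_k(t)x]=P_n[\psi_k(e)x]-\sigma^{-1}\mathbb E[\psi_k'(e)]\,Vh+o_P(\omega_n).
$$
The right side is $O_P(\omega_n)$, because $\psi_k(e)x$ is centered and square integrable. Replacing the factors $s$ and $W_n$ in (S6) by $\sigma$ and $W$ therefore costs only $o_P(\omega_n)$. Substituting the last display and using (5) and (6) gives (S4). ∎

## S.IV. Proof of Theorems 1–3

By Proposition 1, $\hat h=\hat\beta-\beta_0\to0$ almost surely, so Lemma 3 applies with $h_n=\hat h$. We work on the event that $T_n$ is differentiable at $\hat h$, the minimum in (4) is finite, and $\operatorname{sgn}\hat\beta_j=\operatorname{sgn}\beta_{0,j}$ for all $j\in\mathcal A$. The probability of this event tends to one. On it, differentiating (4) in a nonzero coordinate gives
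$$
\partial_jT_n(\hat h)=-\ell_{n,j}\operatorname{sgn}\hat\beta_j\qquad\text{whenever }\hat\beta_j\ne0. \tag{S7}
$$

### A. Proof of Theorem 1

For $j\in\mathcal A$, (S7) gives $|\partial_jT_n(\hat h)|\le a_n$. For $j\notin\mathcal A$ we have $\hat h_j=\hat\beta_j$, so $\hat h_j\,\partial_jT_n(\hat h)\le0$ whether or not $\hat\beta_j$ vanishes. Summing over $j$ gives $\hat h^T\nabla T_n(\hat h)\le\sqrt p\,a_n\|\hat h\|$.

Let $\mu>0$ be the smallest eigenvalue of $\kappa V$. Inserting (S4) into this inequality gives
$$
\mu\|\hat h\|\le n^{-1/2}\|Z_n\|+\sqrt p\,a_n+o_P\big(n^{-1/2}+\|\hat h\|\big).
$$
Thus $(\mu-o_P(1))\|\hat h\|\le O_P(n^{-1/2})$, which is the claim. ∎

### B. Proof of Theorem 2

Theorem 1 and (S4) give $\sqrt n\,\|\nabla T_n(\hat h)\|=O_P(1)$. If $\hat\beta_j\ne0$ for some $j\notin\mathcal A$, then (S7) forces
$$
\sqrt n\,\|\nabla T_n(\hat h)\|\ge\sqrt n\,b_n.
$$
The right side tends to infinity in probability, so the probability of this inequality tends to zero. The signs on $\mathcal A$ are already correct. ∎

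### C. Proof of Theorem 3

By Theorem 2, $\hat h_{\mathcal A^c}=0$ with probability tending to one. On that event, the rows of (S4) indexed by $\mathcal A$ read
$$
\kappa V_{\mathcal A}\sqrt n\,\hat h_{\mathcal A}=Z_{n,\mathcal A}+\sqrt n\,[\nabla T_n(\hat h)]_{\mathcal A}+o_P(1).
$$
By (S7), each entry of the middle term on the right is at most $\sqrt n\,a_n=o_P(1)$ in absolute value. This proves (7). ∎

## S.V. Proof of Theorem 4

For the τ-Lasso, $a_n=\underline\lambda_n$. Proposition 1 and Theorem 1 give the claims about $\hat\beta_{\rm PT}$ in (a) and (b).

For the adaptive τ-Lasso, strong consistency of the pilot implies that, almost surely,
$$
a_n=\lambda_n\max_{j\in\mathcal A}|\tilde\beta_j|^{-\gamma}=O(\lambda_n).
$$
The same two results give the remaining claims in (a) and (b).

In (c), the pilot is root-$n$ consistent, so $\sqrt n\max_{j\notin\mathcal A}|\tilde\beta_j|=O_P(1)$. Consequently,
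$$
\sqrt n\,b_n=\frac{\lambda_nn^{(\gamma+1)/2}}{\big(\sqrt n\max_{j\notin\mathcal A}|\tilde\beta_j|\big)^{\gamma}}\to\infty\quad\text{in probability},
$$
and Theorem 2 applies.

In (d), we also have $\sqrt n\,a_n\to0$ almost surely. Theorem 3, (6) and Slutsky's theorem give a centered normal limit with covariance
$$
(\kappa V_{\mathcal A})^{-1}\,\sigma^2\mathbb E[\psi^2(e)]\,V_{\mathcal A}\,(\kappa V_{\mathcal A})^{-1}=\sigma^2\,\frac{\mathbb E[\psi^2(e)]}{\kappa^2}\,V_{\mathcal A}^{-1},
$$
as stated. ∎
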